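# The Approximation Power of Deep ReLU Networks for Fractals with Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that self-similarity alone does not make a function efficiently approximable by deep ReLU networks. Under a standard hardness assumption, solving self-similarity equations with dilation $a>1$ and integer shifts preserves exponential accuracy if and only if $a$ is a Pisot or a Salem number. An obstruction is already present for Bernoulli convolutions: their distribution functions all admit exponentially accurate networks if and only if $\#\mathrm P$ has polynomial-size circuits. Under the nonuniform exponential time hypothesis, a topologically generic dilation slightly below $2$ requires connectivity $(1/\epsilon)^{1/(\log\log(1/\epsilon))^3}$ for arbitrarily small errors $\epsilon$. We also exhibit a planar self-affine set with rational coefficients whose distance function admits exponentially accurate networks if and only if $\mathrm{NP}$ has polynomial-size circuits.

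## 1 Introduction

Perekrestenko, Grohs, Elbrächter, and Bölcskei [1], see also [2], approximated the Weierstrass function to within error $\epsilon$ by ReLU networks of finite width and of depth poly-logarithmic in $1/\epsilon$. They call this exponential accuracy. The function solves $W(x)=\cos(\pi x)+pW(ax)$, and their result holds for every dilation $a>0$. Efficient networks have since been found for Takagi-type functions [3], for iterated function systems under separation conditions [4, 5], for dyadic refinable functions [6], and for tensor-product and inhomogeneous refinement [7, 8]. In these results the equation contains a single scaled copy of the unknown, or the copies are separated, or they are aligned with an integer grid.

This paper asks what happens when the copies overlap freely. We first classify the real dilations for which exponential accuracy survives: they are the Pisot and Salem numbers (Theorem 3.2). The negative half of this classification uses a specially constructed forcing term. We then remove the forcing term and consider the classical equation $F(x)=\frac12F(ax)+\frac12F(ax-1)$ of Bernoulli convolutions. For suitable $a$, two values of $F$ reveal the number of independent sets of an arbitrary graph of a given size. Consequently, an arbitrarily small overlap generically destroys exponential accuracy, whatever the width and depth of the networks (Theorems 4.4 and 4.5). In the plane, a similar failure occurs with rational coefficients (Theorem 5.1).

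The lower bounds rest on hypotheses from circuit complexity. This cannot be avoided, as Theorems 4.4 and 5.1 are equivalences. Genericity is meant in the sense of Baire, and is proved on a short interval of dilations. We do not settle the case of Bernoulli convolutions with Lebesgue-typical dilation.

The link between network approximation and circuit complexity was developed in [9]. Encoding hard problems in sums of bumps is a technique of Friedman and Ko [10], and undecidable questions about attractors appear in [11]. On the arithmetic side we use Garsia's separation argument [12], the recursion over overlaps familiar from the Pisot case [13], and the relation between the number of digit sums and the Mahler measure, cf. [14]. Section 4 starts from points with exactly two expansions in a base close to $2$, as studied in [15]. Its main new idea is to perturb the base so that a choice between two expansions creates new choices at prescribed distant positions.

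**Notation.** We write $[\![m,n]\!]=[m,n]\cap\mathbb Z$, and $\log$ has base $2$. A subset of an interval is comeager if it contains a countable intersection of dense open subsets. Circuits are Boolean, have bounded fan-in, and are nonuniform. In particular, a polynomial-time algorithm that uses polynomially many stored bits yields circuits of polynomial size.

## 2 Setup and basic circuit calculus

As in [1], a network is a map $\Phi=W_L\circ\rho\circ\dots\circ\rho\circ W_1$, where the $W_\ell$ are affine and $\rho(x)=\max(x,0)$ acts on each component. Its connectivity is the number of its nonzero weights, biases included.

**Definition 2.1.** *For $f\in C(\mathbb R^d)$ and $D\ge1$, let $\mathcal C_D(f,\epsilon)$ be the least $S\in\mathbb N$ such that some network $\Phi$ of connectivity at most $S$, with weights bounded in absolute value by $2^S$, satisfies $\|f-\Phi\|_{L^\infty[-D,D]^d}\le\epsilon$. We say that $f$ admits exponential accuracy, and write $f\in\mathcal E$, if for every $D$ the quantity $\mathcal C_D(f,2^{-n})$ is bounded by a polynomial in $n$.*

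The following two lemmata translate between networks and circuits. Proofs omitted from the main text are given in the appendices.

**Lemma 2.2.** *Fix $d$ and $D$. A network as in Definition 2.1 has Lipschitz constant $2^{O(S^2)}$. It can be evaluated to within $2^{-n}$ on $2^{-n}\mathbb Z^d\cap[-D,D]^d$ by a circuit of size polynomial in $S+n$.*

**Lemma 2.3.** *For $f\in C(\mathbb R^d)$ and $D\geq 1$, the following are equivalent.*

1. *$\mathcal C_D(f,2^{-n})$ is bounded by a polynomial in $n$.*
2. *There is a polynomial $\pi$ such that, on $[-D,D]^d$, $|x-x'|_\infty\le2^{-\pi(n)}$ implies $|f(x)-f(x')|\le2^{-n}$. Moreover, circuits of polynomial size compute $f$ to within $2^{-n}$ on $2^{-n}\mathbb Z^d\cap[-D,D]^d$.*
3. *Networks of width $d+6$, of depth polynomial in $n$, and with weights bounded by $2$ approximate $f$ to within $2^{-n}$ on $[-D,D]^d$.*

Thus $\mathcal E$ describes the finite-width exponential accuracy of [1]. We shall refer to four standard hypotheses.

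- **(H1)** $\#\mathrm P\not\subseteq\mathrm{FP/poly}$. Equivalently [16], polynomial-size circuits cannot count the independent sets of a graph.
- **(H2)** $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
- **(H2′)** The circuit size of satisfiability on inputs of length $l$ exceeds any given polynomial for *all* sufficiently large $l$.
- **(H3)** For some $\gamma>0$ and infinitely many $v$, 3-SAT in $v$ variables requires circuits of size $2^{\gamma v}$. This is the nonuniform exponential time hypothesis.

Each of (H2′) and (H3) implies (H2), which implies (H1). Hypothesis (H2) holds unless the polynomial hierarchy collapses [17].

## 3 Approximation of self-similar functions

Let $a>1$, $H\in\mathbb N$, and let $c_{-H},\dots,c_H$ be real numbers with $\sum_j|c_j|<1$. For continuous, compactly supported $g$, consider

$$f(x)=g(x)+\sum_{|j|\le H}c_jf(ax-j).\tag{1}$$

The unique bounded solution is

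$$\mathcal Rg(x)=\sum_{k\ge0}\sum_{y\in Y_k}w_k(y)\,g(a^kx-y),\qquad Y_k=\Big\{\sum_{i=0}^{k-1}j_ia^i:\ j_i\in[\![-H,H]\!]\Big\},\tag{2}$$

where $w_k(y)$ is the sum of $c_{j_0}\cdots c_{j_{k-1}}$ over all representations of $y$. We call $k$ the level of a term.

**Definition 3.1.** *The dilation $a$ preserves exponential accuracy if $\mathcal Rg\in\mathcal E$ for every equation (1) with this dilation and every compactly supported $g\in\mathcal E$.*

Recall that $a>1$ is a Pisot or Salem number precisely when it is an algebraic integer whose other conjugates lie in the closed unit disk. Integers $a\geq 2$ and the golden ratio qualify, whereas $3/2$, $\sqrt2$, and $e$ do not.

**Theorem 3.2.** *Every Pisot or Salem number preserves exponential accuracy. Under (H2′), no other real number $a>1$ does. For algebraic $a$, and for Lebesgue almost every $a$, the latter conclusion requires only (H2).*

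The arithmetic input is a count of the copies that overlap at one point.

**Lemma 3.3.**

1. *If $a$ is a Pisot or Salem number of degree $\Delta$, then distinct points of $Y_k$ are at least $(2Hk)^{1-\Delta}$ apart.*
2. *For every other $a>1$ there are $H$, $\gamma>0$, and an infinite set $\mathcal N\subseteq\mathbb N$ with the following property. For $n\in\mathcal N$, some interval of length $1$ contains at least $2^{\gamma n}$ points of $Y_n$ that are pairwise at least $2^{-n^3}$ apart. For algebraic $a$, and for almost every $a$, the set $\mathcal N$ contains all large integers.*

*Proof of Theorem 3.2.* Let $a$ be a Pisot or Salem number. We verify condition 2 of Lemma 2.3. For accuracy $2^{-n}$, only the levels $k=O(n)$ in (2) matter. The required modulus of continuity is therefore inherited from $g$.

Take $D\ge H/(a-1)$ with $\operatorname{supp}g\subseteq[-D,D]$. If $|z|>D$, then $|az-j|>D$ for all $|j|\le H$. Given a dyadic $x$, it thus suffices to keep, at level $k$, those $y\in Y_k$ with $|a^kx-y|\le D$. By Lemma 3.3 there are polynomially many. We generate them level by level through $y\mapsto ay+j$, using exact arithmetic in $\mathbb Q(a)$, and add the weights of coinciding points. Rounding the $c_j$ toward zero to $O(n)$ bits is accurate enough. Finally, we evaluate $g$ by its circuits. This proves $\mathcal Rg\in\mathcal E$.

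Now let $a$ be any other number. Take $H,\gamma,\mathcal N$ from Lemma 3.3 and set all $c_j$ equal to $c=1/(4H+2)$. Level $k$ then has total weight $2^{-k}$.

*A forcing term for one input length.* Let $n\in\mathcal N$ be large, let $Y\subseteq Y_n$ be the set given by the lemma, and fix $y_0\in Y$. Apply Dirichlet's simultaneous approximation theorem to the numbers $2^{n^3+1}a^i$, $-n\le i<n^2$. This gives an integer $q$ with

$$2^{n^3+1}\le q\le2^{3n^6},\qquad\operatorname{dist}(qa^i,\mathbb Z)\le2^{-2n^4}\quad(-n\le i<n^2).\tag{3}$$

For $y\in Y$, let $b(y)$ be the integer nearest to $q(y_0-y)$. These integers are distinct and lie in $[\![-2q,2q]\!]$.

Put $l=\lfloor\sqrt n\rfloor$. There is a map $h:[\![-2q,2q]\!]\to\{0,1\}^l$, affine over $\mathbb F_2$ in the binary digits of $b+2q$, that maps $b(Y)$ onto $\{0,1\}^l$. Indeed, a random affine map has pairwise independent uniform values. By Chebyshev's inequality and a union bound, it fails with probability at most $4^l/|Y|<1$.

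Identify formulas of length $l$ with integers $\phi\in[\![0,2^l-1]\!]$. Let $\chi(\phi,\sigma)$ be $1$ if $\sigma\in\{0,1\}^l$ satisfies $\phi$, and $0$ otherwise. With

$$\kappa=2^{-n^4},\qquad t_\phi=\kappa(1+2^{-n}\phi),\qquad\eta=2^{-n-2}\kappa,\qquad\Lambda(t)=\rho(1-|t|),$$

define

$$g_n(z)=\sum_{|b|\le2q}\sum_\phi\chi(\phi,h(b))\,\Lambda\Big(\frac{qz-b-t_\phi}{\eta}\Big).$$

The bumps have disjoint supports in $[-3,3]$. Hence $0\le g_n\le1$, and $g_n$ has Lipschitz constant at most $q/\eta\le2^{n^7}$. Given $q$ and $h$, it is computable in polynomial time, since rounding identifies the only bump that can contribute.

*Reading off satisfiability.* Set $x_\phi=a^{-n}(y_0+t_\phi/q)$. For $k\le n^2$ and $y\in Y_k$, (3) gives

$$q(a^kx_\phi-y)=b+a^{k-n}t_\phi+e,\qquad b\in\mathbb Z,\quad|e|\le H(n+n^2)2^{-2n^4}\le\eta/2.$$

If $k\ne n$, then $a^{k-n}t_\phi$ lies in $(0,1/4)$ and differs from every $t_{\phi'}$ by at least $(1-1/a-o(1))\kappa>2\eta$. Such terms of $\mathcal Rg_n(x_\phi)$ vanish.

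If $k=n$, only the bump indexed by $(b,\phi)$ can contribute, and $\Lambda(e/\eta)\ge1/2$. For $y\in Y$ we have $b=b(y)$, so every assignment occurs as $h(b)$. The levels above $n^2$ have total weight $2^{-n^2}$. Therefore

$$\mathcal Rg_n(x_\phi)\ge c^n/2\ \text{ if $\phi$ is satisfiable},\qquad0\le\mathcal Rg_n(x_\phi)\le2^{-n^2}\ \text{ otherwise}.\tag{4}$$

*One forcing term for infinitely many lengths.* Choose large $n_1<n_2<\cdots$ in $\mathcal N$ with $n_{i+1}\ge n_i^2$, and with equality if $\mathcal N$ contains all large integers. By Lemma 2.3, $g=\sum_i2^{-n_i^2}g_{n_i}$ belongs to $\mathcal E$.

For $n=n_i$, write $g=g_-+2^{-n^2}g_n+g_+$, separating the earlier from the later terms. Then $\|\mathcal Rg_+\|_\infty\le4\cdot2^{-n^4}$. The function $g_-$ takes values in $[0,1]$ and has Lipschitz constant at most $2^{n^{7/2}}$. As $|x_\phi-x_0|\le\kappa$, splitting (2) at level $n^3$ yields

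$$|\mathcal Rg_-(x_\phi)-\mathcal Rg_-(x_0)|\le2a^{n^3}2^{n^{7/2}}\kappa+2^{-n^3}\le2^{1-n^3}.$$

By (4), the difference $\mathcal Rg(x_\phi)-\mathcal Rg_-(x_0)$ is at least $2^{-n^2}c^n/4$ for satisfiable $\phi$, and at most $2^{1-2n^2}$ otherwise.

The points $x_\phi$ lie in a fixed bounded interval and depend affinely on $\phi$. The number $\mathcal Rg_-(x_0)$ does not depend on $\phi$ and can be stored to sufficient precision. If $\mathcal Rg\in\mathcal E$, Lemma 2.3 therefore gives polynomial-size circuits for satisfiability at all lengths $\lfloor\sqrt{n_i}\rfloor$, contradicting (H2′). When $n_{i+1}=n_i^2$, padding covers every length and contradicts (H2). □

## 4 Approximation of Bernoulli convolutions

We turn to an equation with no forcing term. For $\lambda\in(1/2,1)$, the Bernoulli convolution $\nu_\lambda$ is the law of $\sum_{k\ge1}\omega_k\lambda^k$, where the $\omega_k$ are independent fair bits. Its support is $[0,\beta]$, where $\beta=\lambda/(1-\lambda)$. Its distribution function satisfies

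$$F_\lambda(x)=\tfrac12F_\lambda(ax)+\tfrac12F_\lambda(ax-1),\qquad a=1/\lambda.\tag{5}$$

The two copies begin to overlap at $\lambda=1/2$. We work on $I=(1/2,\,0.501)$ and have not optimized its right endpoint.

**Lemma 4.1.** *For every $\bar\lambda<1$ there are $C_1,\alpha>0$ such that $|F_\lambda(x)-F_\lambda(x')|\le C_1|x-x'|^\alpha$ for all $\lambda\in(1/2,\bar\lambda]$. The map $\lambda\mapsto F_\lambda$ is continuous in the uniform norm.*

Fix $n$ and a list of offsets $\mathbf d=(d_1,\dots,d_r)\in[\![1,n]\!]^r$, with repetitions allowed. For $V\subseteq[\![0,n-1]\!]$ and $E\subseteq[\![0,n-1]\!]\times[\![1,r]\!]$, put

$$Z_{\mathbf d}(V,E)=\sum_{\sigma\in\{0,1\}^V}\ \prod_{(i,s)\in E}2^{\sigma_i\sigma_{i+d_s}},\tag{6}$$

where $\sigma_i=0$ for $i\notin V$. We regard $(i,s)$ as an edge joining $i$ to $i+d_s$. Thus each subset of $V$ is counted with a factor $2$ for every edge it contains. The next result finds all these partition functions among the increments of a single $F_\lambda$.

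**Proposition 4.2.** *For every nonempty open interval $J\subseteq I$ there is a constant $C$ with the following property. For all $n,r$, and $\mathbf d$, there exist $\lambda\in J$, $h>0$, $0<\kappa\le2^{Cnr}$, and a function $x=x(V,E)$, affine in the indicator vectors of $V$ and $E$, such that for all $V,E$ we have $[x,x+h]\subseteq[0,2]$ and*

$$\big|\kappa\,\big(F_\lambda(x+h)-F_\lambda(x)\big)-Z_{\mathbf d}(V,E)\big|\le1/8.\tag{7}$$

*Proof.* For a finite or infinite word $w$, write $[w]=\sum_{k\ge1}w_k\lambda^k$. Sums of words are taken digit by digit, without carries. By the greedy algorithm, every point of $[0,\beta]$ is the value of an infinite binary word. On $I$ we have $0<\beta-1<0.00401$.

Call position $j$ of an infinite binary word $w$ *rigid* if the digit $w_j$ occurs again among the next seven digits. If a binary word $v$ first differs from $w$ at a rigid position $j$, then

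$$|[v]-[w]|\ge\lambda^j(1+\lambda^7-\beta)>0.003\,\lambda^j.\tag{8}$$

For $w_j=1$, this holds because the part of $w$ from position $j$ on is worth at least $\lambda^j+\lambda^{j+7}$, and that of $v$ at most $\lambda^j\beta$. The case $w_j=0$ follows by complementing all digits.

*Step 1: Two words of nearly equal value.* Fix $\lambda_-<\lambda_0<\lambda_+$ in $J$, and for the moment let $\lambda=\lambda_0$. Since $1/\lambda<2$, there is a $k$ with $\xi=\lambda^{-k}(\beta-1)\in[1/2,1]$. Necessarily $k\ge7$. As $[00110011\ldots]<1/2$, there is a binary word $f$ with $[f]+[00110011\ldots]=\xi$. Put

$$P'=0\,f_2\,1\,f_4\,0\,f_6\,1\,f_8\ldots,\qquad Q''=f_1\,0\,f_3\,1\,f_5\,0\,f_7\,1\ldots,$$

and let $Q'$ be the complement of $Q''$. Then $[P']+[Q'']=\xi$. Neither $P'$ nor $Q'$ has four equal consecutive digits.

Keeping these words fixed, consider the power series

$$R(\lambda)=[1\,0^kP']-[0\,1^kQ']=\lambda\big(1-\beta+\lambda^k([P']+[Q''])\big).$$

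It vanishes at $\lambda_0$. The series $R(\lambda)/\lambda$ has coefficients in $\{0,\pm1\}$ and begins with $1-\lambda-\dots-\lambda^7$. Its derivative on $I$ is therefore at most $-1+\sum_{j\ge8}j\lambda^{j-1}<0$. Hence $R(\lambda_-)>0>R(\lambda_+)$.

Choose $m\ge k+5$ so large that $2\sum_{j>m}\lambda_+^j<\min|R(\lambda_\pm)|$. Every polynomial with coefficients in $\{0,\pm1\}$ that agrees with $R$ through degree $m$ then has a root in $J$. Let $P$ and $Q$ consist of the first $m$ digits of $1\,0^kP'$ and $0\,1^kQ'$, respectively. These choices depend only on $J$.

For $j=1,2,3$, let $G_j$ be the word of length $m$ with ones exactly at those positions of $[\![2,k+1]\!]$ that are congruent to $j$ modulo $4$. A *filled block* is $P$ plus a nonempty sum of distinct $G_j$. Let $\tau=0101\ldots$. We claim the following.

$(*)$ *In a concatenation of blocks $P$, $Q$, and filled blocks, followed by $\tau$, every position is rigid except the first position of each block $P$ or $Q$.*

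To see this, split every block after its first $k+1$ digits. All resulting pieces have length at least four. Apart from the pieces $1\,0^k$ and $0\,1^k$, none contains four equal consecutive digits, and neither does $\tau$. A maximal run of length at least seven must therefore start at the second digit of $1\,0^k$ or $0\,1^k$. A position fails to be rigid only if it immediately precedes such a run. This proves $(*)$.

*Step 2: Choice of $\lambda$.* Let $T=2nr$ and $N=C_0T$, where $C_0$ is a large absolute integer constant. We consider words made of $N+T$ blocks of length $m$, numbered from $0$. Their length is $\ell=m(N+T)$.

Set $t_s=N+2n(s-1)$ for $s\in[\![1,r]\!]$. Let $A$ be the word that has $G_1$ in the blocks $t_s+d_s$, has $G_2$ in the blocks $t_s$, and is zero elsewhere. By Step 1 there is a $\lambda\in J$ with

$$[P]-[Q]=[A].\tag{9}$$

We fix this $\lambda$, which does not depend on $V$ or $E$.

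*Step 3: Encoding the graph.* Define a word $W$ as follows.

- Block $i$ is $Q$ for $i\in V$.
- Block $t_s+d_s+i$ is $P+G_1+G_2$ for $(i,s)\in E$.
- Every other block is $P+G_1+G_2+G_3$.

The value $[W]$ is affine in the indicator vectors of $V$ and $E$.

For $\sigma\in\{0,1\}^V$, form $W_\sigma$ from $W$ by doing the following for each $i$ with $\sigma_i=1$: replace block $i$ by $P$, and subtract $A$ shifted to the right by $i$ blocks. By (9), $[W_\sigma]=[W]$.

For $0\le j<2n$, block $t_s+j$ loses exactly $\sigma_{j-d_s}G_1+\sigma_jG_2$. Thus $W_\sigma$ is a binary word. Its blocks with index at least $n$ are filled, except that block $t_s+d_s+i$ equals $P$ when $(i,s)\in E$ and $\sigma_i=\sigma_{i+d_s}=1$.

Let $\mathcal W$ consist of all words obtained from some $W_\sigma$ by replacing any subset of these exceptional blocks by $Q$. Then

$$|\mathcal W|=Z_{\mathbf d}(V,E)\le2^T.$$

By (9), a replacement in block $t\ge N$ changes the value by $\lambda^{mt}[A]$, and $[A]\le\beta\lambda^{mN}$. Hence, for $w\in\mathcal W$,

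$$|[w]-[W]|\le3\lambda^{2mN}=\lambda^\ell\theta,\qquad\theta:=3\lambda^{m(N-T)}\le3\cdot2^{-(C_0-1)T}.\tag{10}$$

For large $C_0$ we have $\theta\le0.001$.

*Step 4: There are no other expansions.* Let $U=([\tau],[\tau]+0.001]$. We show that every infinite binary word $v$ with $[v]\in[W]+\lambda^\ell U$ begins with a word of $\mathcal W$.

Suppose not. Choose $w\in\mathcal W$ with the longest common prefix with $v$, and let $j\le\ell$ be the first position at which they differ. Whenever a block of $w$ equals $P$ or $Q$, the set $\mathcal W$ contains a word with the same preceding blocks and with the other of $P,Q$ in that place. Since $P$ and $Q$ have different first digits, maximality shows that $j$ is not the first position of such a block.

By $(*)$, position $j$ is rigid in $w\tau$. Now (8) gives $|[v]-[w\tau]|>0.003\lambda^\ell$, whereas (10) gives $|[v]-[w\tau]|\le0.002\lambda^\ell$. This is a contradiction.

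*Step 5: Counting.* Conditioning on the first $\ell$ digits and using Step 4, we get

$$\nu_\lambda\big([W]+\lambda^\ell U\big)=2^{-\ell}\sum_{w\in\mathcal W}\nu_\lambda\big(U+\lambda^{-\ell}([W]-[w])\big).$$

By (10) and Lemma 4.1, each summand differs from $\nu_\lambda(U)$ by at most $2C_1\theta^\alpha$. Moreover, $\nu_\lambda(U)\ge2^{-12}$. Indeed, $\lambda^{12}\beta<0.0003$, so every word sharing its first twelve digits with an expansion of the midpoint of $U$ has its value in $U$.

Take $x=[W]+\lambda^\ell[\tau]$, $h=0.001\lambda^\ell$, and $\kappa=2^\ell/\nu_\lambda(U)$. The left side of (7) is at most $2^{T+13}C_1\theta^\alpha$, which is at most $1/8$ for large $C_0$. Finally, $x+h<2$ and $\kappa\le2^{\ell+12}\le2^{Cnr}$. □

**Corollary 4.3.** *There is an absolute constant $c$ such that, for every nonempty open interval $J\subseteq I$, some integer $C$ has the following property. For all $n,r,\mathbf d$ there is a nonempty open interval $J'\subseteq J$ such that, for every $\lambda\in J'$, the function $Z_{\mathbf d}$ has a circuit of size at most*

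$$\big(Cnr+\mathcal C_2(F_\lambda,2^{-Cnr})\big)^c.$$

*Proof.* If $F_\lambda$ in (7) is replaced by any function within $1/(16\kappa)$ of it on $[0,2]$, the error remains at most $1/4$. After $C$ is enlarged, Lemma 4.1 shows that this applies to every $2^{-Cnr}$-approximation of $F_{\lambda'}$, for all $\lambda'$ near $\lambda$. Store $h$, $\kappa$, and the coefficients of $x(V,E)$ to polynomially many bits. Evaluate the approximating network twice by Lemma 2.2, form the expression in (7), and round to the nearest integer. □

This leads to the main result of the section.

**Theorem 4.4.** *The following are equivalent.*

1. *$F_\lambda\in\mathcal E$ for every $\lambda\in(1/2,1)$.*
2. *The set $\{\lambda\in I:F_\lambda\in\mathcal E\}$ is not meager.*
3. *$\#\mathrm P\subseteq\mathrm{FP/poly}$.*

*In particular, under (H1), exponential accuracy fails for a comeager set of $\lambda\in I$.*

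*Proof.* Statement 1 implies statement 2 by Baire's theorem.

Assume statement 3 and fix $\lambda$. By Lemma 4.1, $F_\lambda(x)$ is within $2^{-n}$ of

$$2^{-N}\#\Big\{\omega\in\{0,1\}^N:\sum_{k=1}^N\omega_k\lambda_k\le x\Big\},$$

where $N=O(n)$ and $\lambda_k$ is $\lambda^k$ rounded to $O(n)$ bits. The count is a $\#\mathrm P$ function of $x$ and the stored numbers $\lambda_k$. Lemmata 2.3 and 4.1 give statement 1.

Finally, assume that statement 3 fails. Let $\mathbf d$ contain each of $1,\dots,n$ exactly $n+1$ times, so that $r=n(n+1)$. Given a graph on $n$ vertices, represent each edge $n+1$ times in $E$. In (6), an independent set contributes $1$, and every other set contributes a multiple of $2^{n+1}$. Hence $Z_{\mathbf d}\bmod2^{n+1}$ is the number of independent sets. The circuit size of $Z_{\mathbf d}$ therefore exceeds any given polynomial for infinitely many $n$.

For $K\in\mathbb N$, let $\mathcal O_K$ be the interior of

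$$\{\lambda\in I:\ \mathcal C_2(F_\lambda,2^{-j})>j^K\text{ for some integer }j\ge K\}.$$

Given an open interval $J\subseteq I$, apply Corollary 4.3 with a suitably large such $n$ and $j=Cnr$. It shows that $J'\subseteq\mathcal O_K$. Thus every $\mathcal O_K$ is open and dense. For $\lambda\in\bigcap_K\mathcal O_K$ we have $F_\lambda\notin\mathcal E$, so statement 2 fails. □

Since $F_\lambda$ is monotone, interpolation at its quantiles achieves error $\epsilon$ with $O(1/\epsilon)$ weights and one hidden layer. Under (H3), no choice of depth improves much on an algebraic rate.

**Theorem 4.5.** *Assume (H3). For a comeager set of $\lambda\in I$, there are arbitrarily small $\epsilon>0$ with*

$$\mathcal C_2(F_\lambda,\epsilon)\ge(1/\epsilon)^{1/(\log\log(1/\epsilon))^3}.$$

**Remark 4.6.** *Exceptional parameters do exist: $F_\lambda\in\mathcal E$ whenever $1/\lambda$ is a Pisot or Salem number. Apply the recursion in the proof of Theorem 3.2 to (5), with $D\geq\beta$. Points leaving $[-D,D]$ to the right contribute their weight, and points leaving to the left contribute zero. The weight remaining at level $k$ is at most $\nu_\lambda([x-2D\lambda^k,x+2D\lambda^k])$, which is exponentially small by Lemma 4.1. The Pisot roots of $X^k=X^{k-1}+\dots+1$ increase to $2$, and so give infinitely many such parameters in $I$.*

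## 5 Rational coefficients are not enough

Section 4 uses the fine structure of the real number $\lambda$. In two dimensions, one coordinate of the input can take over this role. Consider the fourteen invertible affine contractions

$$\varphi_{i,\sigma,j}(u,y)=\Big(\frac{u+i}{100^2},\ \frac{y+\sigma u+j}{100}\Big),$$

where $i\in\{0,1\}$ and

$$(\sigma,j)\in\{(0,0),(1,0),(0,10),(0,20),(0,21),(0,22),(0,23)\}.$$

Their linear parts are built from a parabolic scaling and a shear, as in shearlet systems. Let $K\subseteq[0,1]^2$ be their attractor. The following result shows that, under (H2), efficient representation of attractors as in [4] does not extend to all overlapping systems.

**Theorem 5.1.** *The function $\operatorname{dist}(\cdot,K)$ belongs to $\mathcal E$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* The images of the origin under $n$-fold compositions of the maps are within Hausdorff distance $2^{-n}$ of $K$. Deciding whether one of them is within a given rational distance of a given rational point is in $\mathrm{NP}$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, binary search and Lemma 2.3 yield exponential accuracy.

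For the converse, note that the point of $K$ with address $(i_t,\sigma_t,j_t)_{t\ge1}$ is

$$u=\sum_{l\ge1}i_l100^{-2l},\qquad y=\sum_{t\ge1}(j_t+e_t)100^{-t},\qquad e_t=\sum_{\substack{1\le k<l\\2l-k=t}}\sigma_ki_l.\tag{11}$$

All terms of $e_t$ have $k<l<t$.

We reduce from the following NP-complete problem [18]. Given three-element sets $C_1,\dots,C_r\subseteq[\![1,n]\!]$, decide whether some binary assignment has exactly one $1$ in each $C_s$. Put $t_s=8ns$ and $T=t_r$. Let $i_l^*=1$ if $l=4ns+v$ for some $s$ and some $v\in C_s$, and let $i_l^*=0$ otherwise. Let $y_t^*$ be $0$ for $t\le2n$, be $11$ for $t\in\{t_1,\dots,t_r\}$, and be $23$ otherwise. Consider the rational point

$$p^*=\Big(\sum_li_l^*100^{-2l},\ \sum_ty_t^*100^{-t}\Big).$$

Let $e_t^*$ be the sum $e_t$ formed with $i^*$ and restricted to $k\le2n$. The set $C_s$ contributes to it only when $|t-t_s|<2n$. Hence

$$0\le e_t^*\le3,\qquad e_t^*=0\ \ (t\le2n),\qquad e_{t_s}^*=\sum_{v\in C_s}\sigma_{2v}.\tag{12}$$

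If a solution exists, write it into the $\sigma_{2v}$, set all other $\sigma_k$ to zero, and take $i=i^*$ and $j_t=y_t^*-e_t^*$. By (12) this is a valid address, so $p^*\in K$.

Conversely, suppose that a point (11) is within $100^{-2T-2}$ of $p^*$. Its first coordinate forces $i_l=i_l^*$ for $l\le T$. We prove by induction on $t\le T$ that $e_t=e_t^*$, that $j_t+e_t=y_t^*$, and that $\sigma_t=0$ if $t>2n$.

Assume these statements below $t$. Then $e_t=e_t^*$. In $e_{t+h}$, the terms with $l\le t$ contribute at most $3$, and there are at most $h$ other terms. Therefore

$$0\le\sum_{h\ge1}(j_{t+h}+e_{t+h})100^{-h}\le\sum_{h\ge1}(26+h)100^{-h}<0.3.$$

The corresponding tail of $y^*$ also lies in $[0,0.3]$. It follows that $|j_t+e_t-y_t^*|<1$, so this integer vanishes. If $t>2n$, then $j_t\ge11-3>0$, which forces $\sigma_t=0$. This completes the induction.

At $t=t_s$, the identity $j_t+e_t=11$ forces $j_t=10$ and $e_t=1$. By (12), the $\sigma_{2v}$ form a solution. Thus $\operatorname{dist}(p^*,K)$ is zero for solvable instances and exceeds $100^{-2T-2}$ for all others. Lemma 2.3 completes the proof. □

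## A Trading off circuit size for depth

The construction below combines the storage of bit strings in single neurons [19] with the sawtooth function used in [1] and the familiar device of shifted grids.

**Proposition A.1.** *Fix $d$. Let $N\in\mathbb N$, and let $f:[0,1]^d\to[0,1]$ vary by at most $\epsilon$ between points at $\ell^\infty$-distance at most $2^{1-N}$. Suppose that a circuit of size $S$ computes $f$ to within $\epsilon$, as a binary fraction in $[0,1)$, on $2^{1-N}\mathbb Z^d\cap[0,1]^d$. Then a network of width $d+6$, of depth polynomial in $S+N$, and with weights bounded by $2$ approximates $f$ uniformly to within $2\epsilon$.*

*Proof.* Regard the neurons of a layer as nonnegative registers. One layer can overwrite a register by $\rho$ of an affine combination of the registers, while copying the others. Multiplication by $2^{\pm K}$ takes $K$ layers. We keep $x$ in $d$ registers. The other six are a tape, three work registers $Z,b,b'$, a value $v$, and a running maximum.

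The instructions

$$b\leftarrow\rho\big(1-2^K\rho(1/2-Z)\big),\qquad Z\leftarrow\rho(2Z-b)\tag{13}$$

take $O(K)$ layers and always give $b\in[0,1]$. They extract and remove the first binary digit of $Z\in[0,1)$, unless $1/2-2^{-K}<Z<1/2$.

Store bits $b_1,\dots,b_K$ on the tape as $\sum_k b_k2^{-k}$. Any bit can be read exactly by copying the tape to $Z$ and repeating (13). A NOR gate is simulated by reading two bits, forming $\rho(1-b-b')$, and adding the suitably scaled result to the tape. Thus any circuit can be simulated in polynomial depth.

Let $\delta$ be a fixed power of two with $4(d+1)\delta\le1$. Take $K$ to be at least the tape length and at least $N+\log(1/\delta)$. For each $j=0,\dots,d$ in turn, put

$$z_i=x_i/2+4j\delta2^{-N}\in[0,1),\qquad\tau_i=\operatorname{dist}(2^Nz_i,\mathbb Z).$$

Clear the tape and extract $N$ digits of each $z_i$ by (13). Run the circuit at $\min(2\tilde z,1)$, where $\tilde z$ is the resulting truncation, and collect its output digits in $v$. We always have $v\in[0,1]$. If all $\tau_i\ge\delta$, the extracted digits are correct and $|v-f(x)|\le2\epsilon$.

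Starting from $Z=z_i$, apply the sawtooth instructions $b\leftarrow\rho(2Z-1)$, $Z\leftarrow\rho(2Z-2b)$ a total of $N+1$ times. This computes $2\tau_i$. For each $i$, update

$$v\leftarrow\rho\big(v-\rho(2-\tau_i/\delta)\big).$$

These updates never increase $v$. They set it to zero if some $\tau_i<\delta$, and they leave it unchanged if all $\tau_i\ge2\delta$.

For each $i$, at most one $j$ has $\tau_i<2\delta$. So $v$ is unchanged for at least one of the $d+1$ shifts. The maximum of the $d+1$ results is therefore within $2\epsilon$ of $f(x)$. □

## B Proofs

### B.1 Proof of Lemma 2.2

*Proof.* At most $S$ neurons have a nonzero incoming weight or bias, and all other non-input neurons vanish. Treat these $S$ neurons in order. Induction shows that their values are bounded by $2^{O(S^2)}$ on $[-D,D]^d$. It also shows that perturbing the input and the nonzero weights by at most $\delta\le1$ changes the output by at most $2^{O(S^2)}\delta$. Round the weights to $n+O(S^2)$ bits and evaluate the network exactly. All numbers involved have polynomial length. □

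### B.2 Proof of Lemma 2.3

*Proof.* Condition 1 implies condition 2 by Lemma 2.2, and condition 3 clearly implies condition 1. Assume condition 2. Choose an integer $b\geq 0$ such that $2^{-b}f+1/2$ takes values in $[1/4,3/4]$ on the cube. Rescale the input by $x\mapsto x/(2D)+1/2$ and apply Proposition A.1. To undo the normalization, place the result and the constant $1/2$ in two registers, double both $b$ times, and output their difference. □

### B.3 Proof of Lemma 3.3

*Proof.* In case 1, a nonzero difference of two points of $Y_k$ is an algebraic integer. Its images under the other $\Delta-1$ embeddings of $\mathbb Q(a)$ have modulus at most $2Hk$. Its norm has modulus at least $1$, which gives the claim.

In case 2, the set $Y_n$ lies in an interval of length $O(a^n)$. By the pigeonhole principle, it suffices to show that $|Y_n|\ge c\mu^n$ for some $\mu>a$ and $c>0$, and that $Y_n$ has the stated separation.

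Suppose first that $a$ is algebraic. Let $A$ be its primitive minimal polynomial, of degree $\Delta$, with leading coefficient $A_\Delta$ and roots $a_i$. Since $a$ is neither Pisot nor Salem, the Mahler measure $\mu=|A_\Delta|\prod_i\max(1,|a_i|)$ exceeds $a$.

Identify $\mathbb Z^n$ with the integer polynomials of degree less than $n$. Those vanishing at $a$ form a primitive sublattice $\Gamma$ with basis $X^iA$, $0\le i<n-\Delta$. Each Gram–Schmidt vector of this basis is $A$ times a monic polynomial. Its Euclidean norm is at least its Mahler measure by Landau's inequality, and hence at least $\mu$. Thus $\det\Gamma\ge\mu^{n-\Delta}$.

The orthogonal projection of $\mathbb Z^n$ onto $\Gamma^\perp$ is a lattice of rank $\Delta$ and covolume $1/\det\Gamma$. By Blichfeldt's principle, it has at least $c\mu^n$ points in the unit ball, with $c>0$ independent of $n$. Each such point $v$ has an integer preimage $v+\sum_is_iX^iA$. Subtracting an element of $\Gamma$, we may assume $|s_i|\le1/2$. The coefficients of this preimage are then bounded by $H=1+\|A\|_1$. Different points $v$ give different values at $a$, so $|Y_n|\ge c\mu^n$.

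For the separation, multiply a nonzero difference of points of $Y_n$ by $A_\Delta^n$ and take norms as in case 1. This gives a lower bound $2^{-O(n)}$, which suffices for all large $n$.

Now let $a$ be transcendental and take $H=\lceil a\rceil$. Then $|Y_n|=(2H+1)^n$. We use Gelfond's criterion [20] in the following form: there is a constant $C$ such that $a$ is algebraic if, for every large $n$, some nonzero integer polynomial $R_n$ of degree at most $n$ and height at most $e^n$ satisfies $|R_n(a)|\le e^{-Cn^2}$. Differences of points of $Y_n$ are values of polynomials of height at most $2H$. Hence $Y_n$ is $2^{-n^3}$-separated for infinitely many $n$.

Finally, if a nonzero integer polynomial $R$ of degree less than $n$ satisfies $|R(a)|<2^{-n^3}$, then $a$ is within $2^{-n^2}$ of one of its roots. For fixed $H$, separation at level $n$ thus fails on a set of $a$ of measure at most $2n(4H+1)^n2^{-n^2}$. The Borel–Cantelli lemma gives the assertion for almost every $a$. □

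### B.4 Proof of Lemma 4.1

*Proof.* Choose $q$ with $\bar\lambda^q\le1/3$. Let $\Omega(t)$ be the supremum of the $\nu_\lambda$-measures of intervals of length $t$. Words starting with $0^q$ and words starting with $1^q$ have values at least $\beta/3\ge1/3$ apart. An interval of length $t<1/3$ therefore misses one of these two families. Conditioning on the first $q$ digits gives

$$\Omega(t)\le(1-2^{-q})\,\Omega(2^qt).$$

Iteration proves the Hölder bound. Replacing $\lambda$ by $\lambda'\le\bar\lambda$ changes the value of every word by at most $|\lambda-\lambda'|/(1-\bar\lambda)^2$. Together with the Hölder bound, this proves continuity in $\lambda$. □

### B.5 Proof of Theorem 4.5

*Proof.* We use three known facts, in which $\delta>0$ is arbitrary.

- *Isolation* [21]. For some $k=k(\delta)$, a randomized polynomial-time algorithm maps 3-CNFs to $k$-CNFs in the same $v$ variables. It preserves unsatisfiability. For large $v$, it makes a satisfiable formula uniquely satisfiable with probability at least $2^{-\delta v}$.
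- *Sparsification* [22]. For some $K=K(k,\delta)$, every $k$-CNF in $v$ variables can be written, in time $2^{\delta v}\operatorname{poly}(v)$, as a disjunction of at most $2^{\delta v}$ $k$-CNFs with at most $Kv$ clauses each.
- *Routing* [23]. Every permutation of $w=2^q$ positions is a product of $2q-1$ permutations, each of which moves positions only by $0$ or $\pm2^s$ for some $s<q$.

Consider the problem of computing the parity of the number of satisfying assignments of a $k$-CNF with at most $v$ variables and $Kv$ clauses. Only variables occurring in the formula are counted. A circuit of size $S$ for this problem gives one of size $2^{O(\delta v)}\operatorname{poly}(v)S$ for 3-SAT. Indeed, we isolate, sparsify, and accept if some parity is odd. Repeating this $2^{\delta v}\operatorname{poly}(v)$ times, we can fix random bits that work for all $2^{O(v^3)}$ formulas. For small $\delta$, (H3) therefore gives $S\ge2^{\gamma v/2}$ for infinitely many $v$.

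We reduce this parity problem to (6). Let $w=2^q\asymp v$ be at least $kKv$. Take an array with $w$ columns and $2q$ rows, and number its cells row by row. List the variable occurrences of the formula in the top row, grouped by variable, and in the bottom row, grouped by clause. Join corresponding occurrences by disjoint paths, using the routing fact.

Give every used cell a Boolean variable. Impose equality along the paths, and between neighboring top cells that belong to the same original variable. Impose the original clauses on the bottom row. Writing each equality as two clauses, we obtain a CNF with the same number of solutions. Attach each clause to its first cell. A cell receives at most five clauses, and these involve only cells at offsets in

$$\mathcal D=[\![0,k]\!]\cup\{w\}\cup\{w\pm2^s:0\le s<q\}.$$

Now form a graph. For each used cell with variable $z$, create two adjacent vertices $z,\bar z$, and add the clause $z\vee\bar z$. For each clause, create a vertex adjacent exactly to its literals.

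An independent set of literal vertices has $2^b$ independent extensions by clause vertices, where $b$ is the number of clauses it does not meet. We have $b=0$ precisely when the set is a satisfying assignment. So the numbers of independent sets and of satisfying assignments have the same parity. By (6), this is also the parity of the partition function of the graph.

Reserve eight consecutive vertex numbers for each cell, and omit unused numbers from $V$. All edges then have lengths in $8\mathcal D+[\![-7,7]\!]$. Hence one list $\mathbf d$, with $n\asymp v\log v$ and $r=O(\log v)$, serves for all formulas.

Given an open interval $J\subseteq I$, Corollary 4.3 now provides, for infinitely many $v$, an open subinterval on which

$$\mathcal C_2(F_\lambda,2^{-j})\ge2^{\gamma'v},\qquad v\le j=Cnr=O(v\log^2v),$$

where $\gamma'>0$ does not depend on $v$. For large $v$, the lower bound exceeds $2^{j/(\log j)^3}$. Thus, for each $j_0$, the set of $\lambda\in I$ with $\mathcal C_2(F_\lambda,2^{-j})\ge2^{j/(\log j)^3}$ for some $j\ge j_0$ contains a dense open set. Intersecting over $j_0$ finishes the proof. □
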